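# On the Capacity Region of the Y-Channel: Undecidability with a Fixed Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian Y-channel is studied, in which $K$ single-antenna users exchange private messages through one single-antenna relay, and all nodes have power $P$. For three users, its capacity region is known within a constant gap. It is shown that no characterization of this kind exists once the number of users is large enough. There is a constant $K_0$ such that, for each fixed $K\ge K_0$ and any fixed nonzero channel gains, no algorithm decides whether a given rational degrees-of-freedom (DoF) tuple is achievable. More precisely, a single rational curve meets the DoF region exactly at an undecidable set of integer parameters. Consequently, no region described by finitely many arithmetic operations, logarithms, exponentials and optimizations over real parameters is within $o(\log P)$ bits of the capacity region. Both statements hold for general encoders, which may use past received symbols, and for restricted encoders, which may not. The constant $K_0$ is large and is not optimized.

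## I. Introduction

Networks in which every terminal both sends and receives go back to Shannon's two-way channel [1]. If the two terminals reach each other only through a relay, the Gaussian capacity region is known within a constant gap [2]. The same is true for two pairs sharing a relay [3]. Many users who multicast through a relay were treated in [4].

In the Y-channel, introduced with multiple antennas in [5], each user has a separate message for every other user. Chaaban, Sezgin and Avestimehr [6] studied the single-antenna channel with three users. They found that the cut-set bounds give the wrong pre-log, replaced them by genie-aided bounds, and obtained the sum-capacity within a constant gap for general and for restricted encoders. The sum-capacity result was extended to $K$ users in [7], and the whole three-user capacity region was approximated within a constant gap in [8].

The natural goal of this line of work is the approximate capacity region for $K$ users. A first step would be the DoF region, which is stated in [9] to be the polytope given by the genie-aided bounds.

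In this paper, we show that this goal cannot be reached in closed form. For every sufficiently large fixed $K$, fixed nonzero gains and equal powers, membership of rational tuples in the DoF region is undecidable (Theorem 3). Moreover, the gap between closed-form inner and outer bounds on the capacity region cannot be $o(\log P)$ (Corollary 1). In particular, the single-antenna case of the description in [9] does not hold for all $K$.

The closest earlier results concern wired networks and entropy functions. Chan and Grant [10] embedded the cone of almost entropic functions into network coding, and Matúš [11] showed that this cone is not polyhedral. Li [12] and Kühne and Yashfe [13] proved undecidability of exact representation problems for random variables. Yashfe [14] then proved that membership in the almost entropic cone is undecidable. In these undecidability theorems, the number of variables is part of the input. Uncomputability has also been reported for purpose-built Gaussian networks with many relays [15]. Here there is one relay, the channel is fixed, and the input consists only of the requested rates.

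The proof has two parts. The first transfers any system of functional dependencies to the Y-channel. It adapts the tests of [10], and it converts multiple demands into unicast demands in the spirit of [16]. The converse holds for general encoders, while the scheme uses restricted encoders and a relay that only repeats its observation.

The second part constructs one system of dependencies whose feasibility is undecidable as the entropies vary. From [13], [14] we take the encoding of a group by triangles of random variables, the use of the Ahlswede–Körner lemma, and Kharlampovich's group. The new step lets the group act on parts of a random variable. A fixed set of constraints then forces a real rate parameter to be an integer, and reads its digits as a word in the group.

Section II gives the model, and Section III defines the traffic patterns. The upper and lower bounds are in Sections IV and V. Undecidability is proved in Section VI, the gap is treated in Section VII, and Section VIII is a summary. We write $C(x)=\frac12\log(1+x)$, with logarithms to base 2.

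## II. System Model

User $i\in\{1,\dots,K\}$ has a message $m_{ij}$ of rate $R_{ij}$ for each user $j\ne i$. The messages are independent and uniform. All nodes are full-duplex, and in each channel use
$$
Y_r=\sum_{j=1}^K h_jX_j+Z_r,\qquad Y_j=h_jX_r+Z_j .
$$
The gains $h_j$ are fixed nonzero reals. The noises are $\mathcal N(0,1)$ and independent across nodes and time. Every node has average power at most $P$.

The relay input is a function of the relay's past observations. With *general* encoding, the input of a user is a function of its messages and its past observations. With *restricted* encoding, it is a function of its messages alone. A user decodes from its observations and its own messages.

The capacity regions under vanishing average error probability are $\mathcal C_g(P)\supseteq\mathcal C_r(P)$. The DoF region $\mathcal D_g$ consists of all $\mathbf d\ge0$ for which the distance from $C(P)\mathbf d$ to $\mathcal C_g(P)$ is $o(\log P)$ as $P\to\infty$. The region $\mathcal D_r\subseteq\mathcal D_g$ is defined in the same way. Both are closed.

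A function $\mathsf H$ on the subsets of a finite set is *almost entropic* if it is a limit of joint entropy functions of finitely valued random variables. These functions form a closed convex cone [17] and satisfy the Shannon inequalities. We define conditional entropy, mutual information $\mathsf I$ and independence for $\mathsf H$ by the usual formulas. We write $Q\to v$, and say that $Q$ determines $v$, if $\mathsf H(v|Q)=0$. We often use the cancellation rule
$$
(Q,Z)\to v\ \text{ and }\ \mathsf I(Z;Q,v)=0\quad\Longrightarrow\quad Q\to v. \tag{1}
$$

**Definition 1.** A *dependency system* is a finite nonempty set $V$ with a finite list of pairs $(Q,v)$, where $Q\subseteq V$ and $v\in V$. A *size vector* is $\mathbf r=(r_0,(r_v)_{v\in V})$ with $r_0>0$ and $0\le r_v\le r_0$. It is *feasible* if some almost entropic $\mathsf H$ on $V$ satisfies
$$
\mathsf H(V)=r_0,\qquad \mathsf H(v)=r_v\ \ (v\in V),\qquad Q\to v\ \text{ for every listed pair}.
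$$

## III. Traffic Patterns

Fix a dependency system. We first define a set of *symbols*. Each symbol has a size and a set of parents.

* The *sources* are $x$, of size $r_0$, and $\kappa_v$, of size $r_v$, for $v\in V$.
* For each $v\in V$ there are three *coded symbols*. The symbol $u_v$ has size $r_v$ and parent $x$. The symbol $p_v$ has size $r_0-r_v$ and parent $x$. The symbol $c_v$ has size $r_v$ and parents $x,\kappa_v$.

Write $u_Q=\{u_v:v\in Q\}$. Each source has a list of *tests*, which are sets of symbols.

* The tests of $x$ are $u_V$ and the sets $\{c_v,\kappa_v,p_v\}$, $v\in V$.
* The tests of $\kappa_v$ are $\{c_v,u_v\}$ and the sets $\{c_v\}\cup u_Q$ for the listed pairs $(Q,v)$.

For a source $\sigma$ with tests $Q_1,\dots,Q_q$, we add *shares* $z_1,\dots,z_q$, each of the same size as $\sigma$. The parents of $z_i$ are the symbols in $Q_i$ and the other shares of $\sigma$. The parents of $\sigma$ are all its shares.

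We call $\sigma$ and $z_1,\dots,z_{q-1}$ *free*. Let $\beta$ be the total size of the free symbols, summed over all sources.

For each symbol $y$ we take two users $y^+$ and $y^-$, with the following messages.

* User $y^+$ sends $m_y$ to user $y^-$. We say that this message *carries* $y$.
* For each parent $y'$ of $y$, user $y^-$ sends $m_{y,y'}$ to user $y'^+$. This message carries $y'$.

The size of a message is the size of the symbol it carries. All other messages, including those of any additional users, have size zero. Let $\boldsymbol\delta(\mathbf r)$ be the vector of message sizes, and put
$$
N(\mathbf r)=\sum_{i\ne j}\delta_{ij}(\mathbf r)-\beta,\qquad 
\mathbf d(\mathbf r)=\frac{\boldsymbol\delta(\mathbf r)}{N(\mathbf r)}. \tag{2}
$$
Thus $N>0$ is the total size of the messages other than the $m_y$ with $y$ free. Both $\boldsymbol\delta$ and $N$ are linear in $\mathbf r$ with integer coefficients. The number of users needed depends only on the dependency system. In Sections IV and V, $K$ is at least this number.

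## IV. General Y-Channel: Upper Bound

As in [6], a genie reveals the relay's observation to the users. We then keep track of all the joint entropies that remain.

**Lemma 1.** *Let $N>0$ and $\boldsymbol\delta/N\in\mathcal D_g$. Then there is an almost entropic function $\mathsf H$ on the set $\mathbf m$ of messages such that*

1. *$\mathsf H(m_{ij})\le\delta_{ij}$ for all $i\neq j$;*
2. *$\mathsf H(\mathbf m)\ge\sum_{i\neq j}\delta_{ij}-N$;*
3. *the messages sent by any user determine the messages addressed to it.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *If $\mathbf d(\mathbf r)\in\mathcal D_g$, then $\mathbf r$ is feasible.*

*Proof.* Take $\mathsf H$ from Lemma 1. Messages of size zero have zero entropy and can be ignored. Property 3 at user $y'^+$ gives $m_{y'}\to m_{y,y'}$. At user $y^-$, it shows that the messages $m_{y,y'}$ together determine $m_y$.

Identify each symbol $y$ with $m_y$. Then every symbol is determined by its parents and has entropy at most its size. The symbols determine all messages, so their joint entropy is at least $\beta$.

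Omit one arbitrary share of each source, and let $Z$ be the set of remaining shares. The sources determine the coded symbols. Together with $Z$, they therefore determine the omitted shares as well. The sources and $Z$ have total size $\beta$. Hence they are mutually independent, and each has entropy equal to its size.

If the share $z_i$ of $\sigma$ was omitted, then $(Q_i,Z)\to\sigma$, and (1) gives $Q_i\to\sigma$. So every source is determined by each of its tests.

Now fix $v$. The test $\{c_v,\kappa_v,p_v\}$ gives
$$
r_0=\mathsf H(x|\kappa_v)\le \mathsf H(c_v|\kappa_v)+r_0-r_v ,
$$
and so $\mathsf H(c_v,\kappa_v)=2r_v$. The test $\{c_v,u_v\}$ gives
$$
2r_v\le \mathsf H(c_v,\kappa_v,u_v)=\mathsf H(c_v,u_v)\le r_v+\mathsf H(u_v)\le 2r_v .
$$
Therefore $\mathsf H(u_v)=r_v$ and $(c_v,\kappa_v)\to u_v$. The same test shows that $(c_v,x)\to\kappa_v$. Hence $\mathsf H(c_v|x)\ge r_v$, and $c_v$ is independent of $x$.

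For a listed pair $(Q,v)$, the set $(c_v,u_Q)$ determines $\kappa_v$, and so it determines $u_v$. Since $x$ determines $u_V$, rule (1) gives $u_Q\to u_v$. Finally, the test $u_V$ gives $\mathsf H(u_V)=r_0$. The restriction of $\mathsf H$ to $u_V$ shows that $\mathbf r$ is feasible. ∎

*Remark 1.* The disagreement with [9] can be checked on a small example. Take five symbols of unit size on a pentagon, let the parents of each be its two neighbors, and form users and messages as in Section III. There are 10 users and 15 messages. At most 12 of the messages form an acyclic graph, so the genie-aided bounds allow $1/12$ DoF per message. Lemma 1 would then give the five symbols a joint entropy $e\ge3$. However, the standard pentagon argument [18] gives
$$
e+\mathsf H(2,3)\le \mathsf H(1,2,3)+\mathsf H(2,3,4)\le4,\qquad e=\mathsf H(2,3,5)\le\mathsf H(2,3)+1,
$$
and so $e\le5/2$.

## V. Restricted Y-Channel: Lower Bound

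**Theorem 2.** *If $\mathbf r$ is feasible, then $\mathbf d(\mathbf r)\in\mathcal D_r$.*

The rest of this section proves the theorem. Let $\mathsf H$ witness feasibility, and fix a small $\eta>0$.

### A. Alphabets

We use the theorem of Chan and Yeung [19]. There are a finite group, subgroups indexed by $V$, and $\lambda>0$ such that the left cosets $U_v$ of a uniform group element satisfy
$$
|H(U_Q)-\lambda\mathsf H(Q)|\le\lambda\eta\qquad(Q\subseteq V).
$$
Replace these variables by $\ell$ independent copies. The tuple $X=U_V$ is uniform on its support, and all fibers of the map $X\mapsto U_v$ have the same size. Let $P_v(X)$ be the index of $X$ within its fiber. Then $(U_v,P_v)$ determines $X$.

Give $x$ the alphabet of $X$, and give $p_v$ that of $P_v$. Give $u_v,\kappa_v,c_v$ the alphabet of $U_v$, and give each share the alphabet of its source. Identify the alphabet of symbol $y$ with a cyclic group $\mathbb Z_{q_y}$. Then $\log q_y$ differs from $\ell\lambda$ times the size of $y$ by at most $2\ell\lambda\eta$.

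### B. Encoding at the users

We describe one channel use. In it, each message is a uniform letter from the alphabet of the symbol it carries. Define a value $t_y$ for every symbol by $t_y=m_y$ for free $y$, and
$$
t_{u_v}=U_v(m_x),\qquad t_{p_v}=P_v(m_x),\qquad t_{c_v}=U_v(m_x)+m_{\kappa_v},\qquad t_{z_q}=m_\sigma-\sum_{i<q}m_{z_i}.
$$
The value of a source or a coded symbol is a function of the values of its parents. A share is a function of its source and the other shares. Each test of $x$ determines $t_x$, and the test $\{c_v\}\cup u_Q$ leaves uncertainty at most $H(U_v|U_Q)$ about $t_{\kappa_v}$. Hence, for every $y$,
$$
H\big(t_y\mid t_{y'}:\ y'\text{ a parent of }y\big)\le2\ell\lambda\eta. \tag{3}
$$

Assign a *slot* to every message $m$ of the pattern other than the $m_y$ with $y$ free. If $m$ carries $y$, its slot is to deliver $m-t_y \bmod q_y$ to all users. This difference is a sum of one term per user, and each term depends only on that user's own messages.

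Each user represents its terms by integers in $\{0,\dots,q_y-1\}$. It takes them as the digits of an integer $I_j$, with radix $Kq_y$ for a slot carrying $y$. No carries occur in $\sum_jI_j$, so this sum reveals every slot. The sum is less than the product $\Theta$ of the radices, and
$$
\log\Theta=\ell\lambda\,(N+O(\eta))+O(1).
$$
Choose $\ell$ as large as possible subject to $\Theta\le\sqrt P/\log P$. User $j$ transmits $\Delta I_j/h_j$, where
$$
\Delta=\tfrac12\min\{1,|h_1|,\dots,|h_K|\}\,\sqrt P/\Theta .
$$

### C. Relaying and decoding

The relay retransmits its observation in the next channel use. All power constraints hold for large $P$. Since $\Delta\to\infty$, each user recovers $\sum_jI_j$ by rounding, with error probability tending to zero as $P\to\infty$.

Suppose that the slots are known. User $y^+$ obtains $t_y$ from its own message, and then obtains every message addressed to it. User $y^-$ obtains the values of all parents of $y$ from its own messages. By (3), its uncertainty about $m_y$ is at most $2\ell\lambda\eta$. By Fano's inequality, rounding errors add $o(\log P)$ to these uncertainties.

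Now use an independent random outer code with uniform letters for each message. Each destination sees a memoryless channel whose output includes its own letters. The rates
$$
R_{ij}=\max\{0,\ \ell\lambda(\delta_{ij}-4\eta)-o(\log P)\}
$$
are therefore simultaneously achievable, and the encoders are restricted. We have $\log\Theta/C(P)\to1$. Letting $P\to\infty$ and then $\eta\to0$ proves Theorem 2, because $\mathcal D_r$ is closed. ∎

## VI. An Undecidable Family of Rate Tuples

It remains to find one dependency system whose feasible size vectors form an undecidable set. Two lemmas are needed. The first lets us impose rules on objects that behave like sets moved by a group. The second supplies the rules.

### A. Rules over a group

Let $\Gamma$ be a finitely presented group. A *specification* is a finite set of *names* with a finite list of *rules* of the form
$$
\gamma_1X_1\wedge\dots\wedge \gamma_pX_p\ \le\ \gamma_0X_0, \tag{4}
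$$
where the $X_i$ are names and $\gamma_i\in\Gamma$. Equalities, and meets on the right side, abbreviate several such rules. A group element in front of a meet is applied to each term.

Fix a finite symmetric set $F\subset\Gamma$ that contains $1$ and all elements occurring in the rules. Choose it so that the products $fg$ with $f,g,fg\in F$ give a presentation of $\Gamma$ on the generators $F$. Any sufficiently large ball in a Cayley graph has these properties.

Suppose that each name $X$ is given a number $\mu_X\in[0,1]$. We use two notions of a solution.

A *finite approximation* is a sequence of finite sets $\Sigma$. Each comes with a permutation for every $g\in F$, where $1$ acts as the identity, and with a subset for every name. We require the following.

* Whenever $f,g,fg\in F$, we have $f(g\sigma)=(fg)\sigma$ for all but $o(|\Sigma|)$ points $\sigma$.
* The rules hold with $\wedge$ read as intersection and $\le$ as inclusion.
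* $|X|/|\Sigma|\to\mu_X$ for each name $X$.

An *abstract model* is a set $\mathcal L$ with an associative, commutative and idempotent operation $\wedge$, ordered by $X\le Y\iff X\wedge Y=X$. It carries a function $\mu:\mathcal L\to[0,1]$ and an action of $\Gamma$ that preserves $\wedge$ and $\mu$. We require

* **(M1)** if $X\le Y$, then $\mu(X)\le\mu(Y)$, with equality only if $X=Y$;
* **(M2)** if $X\le Z$ and $Y\le Z$, then $\mu(X)+\mu(Y)\le\mu(Z)+\mu(X\wedge Y)$.

In addition, the names denote elements of $\mathcal L$ that satisfy the rules and have $\mu(X)=\mu_X$.

**Lemma 2.** *For every specification there are a dependency system and an affine map $(\mu_X)\mapsto\mathbf r$ with integer coefficients such that*

1. *if a finite approximation exists, then $\mathbf r$ is feasible;*
2. *if $\mathbf r$ is feasible, then an abstract model exists.*

*Proof.* A subset of $\Sigma$ is represented by the coordinates of a random vector that lie outside it. For the second statement, the Ahlswede–Körner lemma supplies all translates of such variables. Details are in Appendix B. ∎

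### B. Reading a word from a rate

Kharlampovich [20] constructed a finitely presented solvable group $G$ with undecidable word problem. Let $g_1,\dots,g_{\nu-1}$ generate $G$ as a monoid, and put $g_0=1$. For a positive integer $k$ with base-$\nu$ digits $k_l\cdots k_1k_0$, define
$$
w(k)=g_{k_l}\cdots g_{k_1}g_{k_0},\qquad \mathcal W=\{k\in\mathbb Z_{\ge1}: w(k)\ne1\}.
$$
Every nonempty word in the generators occurs in this way, so $\mathcal W$ is undecidable.

Let $\Gamma=\mathbb Z^2\times G$. Write $s,t$ for the standard generators of $\mathbb Z^2$, multiplicatively, and put $u=s^{-1}t$. For a **real** parameter $k\ge1$, let $\epsilon=(2k+2\nu+2)^{-2}$. The names and their measures are as follows, where $\theta$ ranges over $\{s,t,u\}$.

| Name | Measure | Intended meaning |
|---|---|---|
| $T$ | $(k+1)(k+2)\epsilon/2$ | the triangle $a,b\ge0$, $a+b\le k$ |
| $L_\theta$ | $(k+1)\epsilon$ | its side in direction $\theta$ |
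| $L'_\theta$ | $k\epsilon$ | that side without its last cell |
| $D$ | $\epsilon$ | the corner $(k,0)$ |
| $S$ | $\epsilon/4$ | a part of that corner |
| $A$, $A'$ | $(k+1)(k+2)\epsilon/2$ each | sets containing a path along which $w(k)$ is applied to $S$ |
| $B$ | $(k+1)\epsilon/4$ | a path along which $S$ is unchanged |
| $O$ | $0$ | the empty set |

The first group of rules describes the triangle. For $\theta\in\{s,t,u\}$ and $0\le i<\nu$,
$$
L_\theta\le T,\qquad L'_\theta\le L_\theta\wedge\theta^{-1}L_\theta,\qquad g_iT\le T,\qquad L_s\wedge tT\le O, \tag{5}
$$
$$
T\wedge t^{-1}T=T\wedge s^{-1}T,\qquad T\wedge u^{-1}T=T\wedge sT. \tag{6}
$$
The second group repeatedly divides a counter by $\nu$, in the manner of a two-counter machine [21]. It applies $g_i$ when the remainder is $i$:
$$
s^{-\nu}t\,(A\wedge s^\nu T)\le A,\qquad s^{-i}g_i\,(A\wedge s^iL_t)\le A'\quad(0\le i<\nu), \tag{7}
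$$
$$
st^{-1}(A'\wedge tT)\le A',\qquad A'\wedge L_s\le A. \tag{8}
$$
The last group starts both paths at the corner and compares them at the origin:
$$
L_s\wedge L_u\le D,\qquad S\le D\wedge A\wedge B,\qquad s^{-1}(B\wedge sT)\le B,\qquad A\wedge B\wedge L_t\le O. \tag{9}
$$
The specification (5)–(9) is the same for all $k$. Only the measures depend on $k$.

**Lemma 3.** *Let $k\ge1$ be real. If an abstract model exists, then $k\in\mathcal W$. If $k\in\mathcal W$, then a finite approximation exists.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *There is a constant $K_0$ with the following property. For every $K\ge K_0$, there is a tuple $\mathbf d(k)$ of rational functions with rational coefficients such that, for all nonzero gains and all real $k\ge1$,*
$$
\mathbf d(k)\in\mathcal D_r\iff \mathbf d(k)\in\mathcal D_g\iff k\in\mathcal W .
$$
*Hence, for each such fixed channel, no algorithm decides whether a given rational tuple belongs to $\mathcal D_g$. The same holds for $\mathcal D_r$.*

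*Proof.* Apply Lemma 2 to the specification (5)–(9). This gives one dependency system, and size vectors $\mathbf r(k)$ that are rational functions of $k$. By Lemmas 2 and 3, $\mathbf r(k)$ is feasible exactly when $k\in\mathcal W$.

Let $K_0$ be the number of users that Section III needs for this system, and define $\mathbf d(k)$ from $\mathbf r(k)$ by (2). The equivalences follow from Theorems 1 and 2 and from $\mathcal D_r\subseteq\mathcal D_g$. For integer $k$, the tuple $\mathbf d(k)$ is rational and computable from $k$. A membership algorithm would therefore decide $\mathcal W$. ∎

## VII. The Gap between Closed-Form Bounds

Call a family of regions $\mathcal A(P)$ *closed-form* if the set $\{(P,\mathbf R):\mathbf R\in\mathcal A(P)\}$ is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, with arbitrary real constants.

This allows finitely many inequalities built from arithmetic operations, logarithms, exponentials, minima and maxima. It also allows convex hulls, and unions and intersections over finitely many real parameters, such as power splits, correlation coefficients and time fractions. The Gaussian rate expressions in [6]–[8] are of this kind.

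**Corollary 1.** *Let $K\ge K_0$ and fix nonzero gains. No closed-form family is within Hausdorff distance $o(\log P)$ of $\mathcal C_g(P)$, and none is within that distance of $\mathcal C_r(P)$. In particular, neither region has closed-form inner and outer bounds with a gap that is bounded in $P$.*

*Proof.* Suppose that $\mathcal A(P)$ is such a family. By Theorem 3, a real number $k\ge1$ lies in $\mathcal W$ if and only if
$$
\forall\eta>0\ \ \exists P_0\ \ \forall P>P_0\ \ \exists\mathbf R\in\mathcal A(P):\quad \|\mathbf R-C(P)\mathbf d(k)\|\le\eta\,C(P).
$$
Thus $\mathcal W$ is definable in $(\mathbb R,+,\cdot,<,\exp)$. By Wilkie's theorem [22], every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals. But $\mathcal W$ is an infinite set of integers, a contradiction. ∎

## VIII. Summary

We considered the single-antenna Gaussian Y-channel with equal powers, fixed nonzero gains, and a sufficiently large fixed number of users. Membership in its DoF region is undecidable, and its capacity region has no closed-form approximation within $o(\log P)$ bits. This holds for both general and restricted encoders. The sum-capacity of the same channel has a simple constant-gap approximation [7], so the difficulty arises only when individual rates are prescribed.

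The results concern the exact pre-log, and they do not exclude approximations within a fixed factor larger than one. The smallest number of users for which they hold remains open.

## Appendix A: Proof of Lemma 1

Choose achievable rate tuples $\mathbf R(P)=C(P)\boldsymbol\delta/N+o(\log P)$. For a code of length $n$, let
$$
\Omega=(Y_r^n,Z_1^n,\dots,Z_K^n).
$$
The messages, the users' noises and $Y_r^{i-1}$ determine all inputs at time $i$. Since the messages are independent of the noises,
$$
I(\mathbf m;\Omega)=I(\mathbf m;Y_r^n|Z_1^n,\dots,Z_K^n)\le\sum_{i=1}^n\big[h(Y_{ri})-h(Z_{ri})\big]\le nC\Big(\big(\textstyle\sum_j|h_j|\big)^2P\Big),
$$
where $h(\cdot)$ is differential entropy.

The variable $\Omega$ determines the observations of every user. By Fano's inequality, the messages addressed to a user have entropy $o(n)$ given $\Omega$ and that user's own messages.

For a set $M$ of messages, consider
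$$
\frac{N}{nC(P)}\,H(M|\Omega).
$$
As a function of $M$, this is a positive multiple of an average of entropy functions, so it is almost entropic. Take a subsequential limit as $n\to\infty$, and then another as $P\to\infty$. The limit is almost entropic. It has property 1 because conditioning does not increase entropy, property 2 by the bound on $I(\mathbf m;\Omega)$, and property 3 by Fano's inequality. ∎

## Appendix B: Proof of Lemma 2

### A. The dependency system

Throughout, $a,b,c$ are distinct indices in $\{1,2,3\}$. The variables are

* $x_1,x_2,x_3$, of size 1;
* *edges* $e^g_{ab}$, of size 1, for each ordered pair $(a,b)$ and each $g\in F$;
* $X^g_a$, of size $1-\mu_X$, for each name $X$, each $g\in F$ and each $a$.

We set $r_0=3$. A *triangle* is a triple of edges $(e^g_{ab},e^f_{bc},e^{fg}_{ac})$ with $f,g,fg\in F$. The dependencies are as follows.

* **(D1)** Any two of $x_a,x_b,e^g_{ab}$ determine the third.
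* **(D2)** Any two edges of a triangle determine the third.
* **(D3)** $x_a\to X_a^g$ and $(X^1_a,e^g_{ab})\to X^g_b$.
* **(D4)** For each rule (4), the variables $(X_i)^{\gamma_i}_1$, $1\le i\le p$, determine $(X_0)^{\gamma_0}_1$.

### B. From a finite approximation to feasibility

Let $x_1,x_2,x_3$ be independent and uniform on $\mathbb F_2^\Sigma$. Let $g$ permute coordinates by $(gx)(g\sigma)=x(\sigma)$. Put $e^g_{ab}=x_b+gx_a$, and let $X^g_a$ be the restriction of $x_a$ to $\Sigma\setminus gX$.

Then (D1) and (D3) hold exactly. So does (D4), by taking complements in the rule. The vectors $e^{fg}_{ac}$ and $e^f_{bc}+fe^g_{ab}$ agree outside a fixed set of $o(|\Sigma|)$ coordinates. Hence the conditional entropies in (D2) are $o(|\Sigma|)$.

Divide all entropies by $|\Sigma|$ and take a subsequential limit. This proves the first statement.

### C. From feasibility to an abstract model

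We use the Ahlswede–Körner lemma in the following form; see [23, Lemma 5] and [24].

> Let $\mathsf H$ be almost entropic on a finite set, and let $X,Y,Z$ be subsets of that set. Then $\mathsf H$ has an almost entropic extension to one further element $w$ such that $(X,Y)\to w$ and $\mathsf I(W;w)=\mathsf I(W;Z)$ for each $W\in\{X,\,Y,\,X\cup Y\}$.

Start with a function that witnesses feasibility. Apply the lemma countably many times, so that every triple of finite sets, including sets of added elements, is eventually treated. We work with finite subsets of the resulting ground set. Two subsets are identified if they determine each other.

All the original variables are determined by $x_1,x_2,x_3$, and their joint entropy is 3. So $x_1,x_2,x_3$ are independent. By (D1), an edge is independent of each of its two endpoints.

A triangle $E$ has $\mathsf H(E)\le2$ by (D2). Together with any one $x_a$, it determines all of $x_1,x_2,x_3$. Hence
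$$
\mathsf H(E)=2,\qquad \mathsf I(E;x_a)=0. \tag{10}
$$

Let $e$ be an edge between $a$ and $b$, and suppose that $x_a\to U$ and $x_b\to U'$. We say that $e$ *matches* $U$ with $U'$ if $(U,e)$ and $(U',e)$ determine each other.

**Step 1: Matching preserves entropy and unions, and the partner is unique.** If $e$ matches $U$ with $U'$, then
$$
\mathsf H(U)=\mathsf H(U|e)=\mathsf H(U'|e)=\mathsf H(U').
$$
Unions of matched sets are clearly matched. If $e$ matches $U$ with both $U'$ and $U''$, then it matches $U$ with $U'\cup U''$. The sets $U'$, $U''$ and $U'\cup U''$ then have equal entropy, so $U'$ and $U''$ are identified.

**Step 2: Matchings compose around a triangle.** Let the vertices of a triangle $E$ carry sets $U,U',U''$, each determined by the variable at its vertex. Suppose that two of the edges match $U$ with $U'$ and $U'$ with $U''$. Let $e$ be the third edge, and let $a$ be the vertex of $U$.

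Both $U$ and $U''$ are determined by $(x_a,e)$. So (10) gives
$$
\mathsf I(U'';E\mid U,e)\le\mathsf I(x_a;E\mid e)=0 .
$$
Therefore $\mathsf H(U''|U,e)=\mathsf H(U''|U,E)=0$. By symmetry, $e$ matches $U$ with $U''$.

**Step 3: Translates exist.** A *section* is a triple $U=(U_1,U_2,U_3)$ such that $x_a\to U_a$, and such that $e^1_{ab}$ matches $U_a$ with $U_b$, for all $a\ne b$.

Fix a section $U$, an element $g\in F$ and an index $b$. Let $a,c$ be the other two indices, and put
$$
\alpha=\mathsf H(U_a),\qquad Y=(U_a,e^g_{ab}),\qquad Z=(U_c,e^g_{cb}).
$$
Then
$$
\mathsf H(Y)=\mathsf H(Z)=1+\alpha,\qquad \mathsf H(x_b,Y)=\mathsf H(x_b,Z)=2,\qquad \mathsf H(x_b,Y,Z)=3 .
$$
The two edges in $Y$ and $Z$ determine the triangle $E=(e^1_{ac},e^g_{cb},e^g_{ab})$. Given $E$, the sets $U_a$ and $U_c$ determine each other. So (10) gives $\mathsf H(Y,Z)=2+\alpha$. It follows that
$$
\mathsf I(x_b;Z)=\mathsf I(Y;Z)=\mathsf I(x_b,Y;Z)=\alpha .
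$$

Let $w$ be the element supplied by the Ahlswede–Körner lemma for $(x_b,Y,Z)$. It satisfies
$$
\mathsf H(w)=\mathsf I(x_b;w)=\mathsf I(Y;w)=\alpha .
$$
Thus $x_b\to w$ and $Y\to w$. Also $\mathsf H(w,e^g_{ab})=1+\alpha=\mathsf H(Y)$. Hence $e^g_{ab}$ matches $U_a$ with $w$. By Step 2, $e^g_{cb}$ matches $U_c$ with $w$. Define $(gU)_b=w$. By Step 1, this is well defined.

**Step 4: The translates form an action.** Step 2, applied to the triangle $(e^g_{ab},e^1_{bc},e^g_{ac})$, shows that $gU$ is a section. Applied to the triangle $(e^g_{ab},e^f_{bc},e^{fg}_{ac})$, and combined with uniqueness, it gives $f(gU)=(fg)U$ whenever $f,g,fg\in F$. Also $1U=U$. By the choice of $F$, these maps extend to an action of $\Gamma$ on the sections.

**Step 5: The model.** Let $\mathcal L$ be the set of sections, let $\wedge$ be componentwise union, and put $\mu(U)=1-\mathsf H(U_1)$. By Step 1, the action preserves $\wedge$ and $\mu$, and $U\le U'$ holds if and only if $U_1\to U'_1$. This gives (M1).

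If $U_1$ and $U'_1$ each determine $U''_1$, then submodularity gives
$$
\mathsf H(U_1)+\mathsf H(U_1')\ge \mathsf H(U''_1)+\mathsf H(U_1,U'_1),
$$
which is (M2).

Finally, $X^1_a$ and $X^g_b$ have equal entropy, and each is independent of $e^g_{ab}$. So (D3) implies that $e^g_{ab}$ matches them. Hence $X=(X^1_1,X^1_2,X^1_3)$ is a section of measure $\mu_X$, and $(gX)_b=X^g_b$. The rules now follow from (D4). ∎

## Appendix C: Proof of Lemma 3

### A. An abstract model forces $k$ to be an integer

For $\theta\in\{s,t,u\}$, define $E_\theta X=X\wedge\theta^{-1}X$, and write $E=E_s$. These operations preserve order. They commute with each other and with the action of $\Gamma$, because $\mathbb Z^2$ is central in $\Gamma$. The rules (6) say that $E_tT=ET$ and $E_uT=sET$. By induction,
$$
E_t^jT=E^jT,\qquad E_u^jT=s^jE^jT\qquad(j\ge0). \tag{11}
$$

For any $X$, both $E_\theta^{j+1}X$ and $\theta^{-1}E_\theta^{j+1}X$ lie below $\theta^{-1}E_\theta^jX$, and their meet is $E_\theta^{j+2}X$. By (M2), the sequence $\mu(E^j_\theta X)$ is convex in $j$. For $X=L_\theta$, it starts at $(k+1)\epsilon$, and its next term is at least $k\epsilon$ by (5). Hence
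$$
\mu(E_\theta^jL_\theta)\ge(k+1-j)\epsilon\qquad(j\ge0). \tag{12}
$$

By (11), we have $tE^{j+1}T=E^jT\wedge tE^jT$. This element and $E^jL_s$ both lie below $E^jT$. Their meet lies below $L_s\wedge tT\le O$, so it has measure zero. By (M2) and (12),
$$
\mu(E^jT)\ge\mu(E^{j+1}T)+(k+1-j)\epsilon .
$$
Starting from the prescribed measure of $T$, induction gives
$$
0\le\mu(E^jT)\le\tfrac12(k-j+1)(k-j+2)\,\epsilon\qquad(j\ge0). \tag{13}
$$
If $k$ were not an integer, the right side would be negative at $j=\lceil k\rceil+1$. So $k$ is an integer.

### B. An abstract model forces $w(k)\ne1$

Put $T_0=E^kT$. By (13), $\mu(T_0)\le\epsilon$. By (5) and (11),
$$
E_s^kL_s\le T_0,\qquad E_t^kL_t\le T_0,\qquad E_u^kL_u\le s^kT_0 .
$$
Each left side has measure at least $\epsilon$ by (12). By (M1), all three relations are equalities, and $\mu(T_0)=\epsilon$.

For integers $a,b\ge0$ with $a+b\le k$, (11) also gives $T_0=E_s^aE_t^bE^{k-a-b}T$. Consequently,
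$$
s^at^bT_0\le T,\qquad s^aT_0\le L_s,\qquad t^bT_0\le L_t,\qquad s^kT_0\le L_u. \tag{14}
$$

By (5) and (M1), $G$ fixes $T$, and hence it fixes $T_0$. By (9) and (14), $s^kT_0\le D$. The two sides have equal measure, so they are equal. Therefore $S_0=s^{-k}S$ lies below $T_0$.

We claim that the following holds whenever $U\le T_0$, $0\le a\le k$, and $a=\nu b+i$ with $0\le i<\nu$:
$$
s^aU\le A\quad\Longrightarrow\quad s^bg_iU\le A. \tag{15}
$$
For $0\le j<b$, (14) gives $s^{a-\nu j}t^jU\le s^\nu T$. Applying the first rule of (7) $b$ times therefore gives $s^it^bU\le A$. This element also lies below $s^iL_t$, so the second rule of (7) gives $t^bg_iU\le A'$.

Since $g_iU\le T_0$, (14) gives $s^jt^{b-j}g_iU\le tT$ for $0\le j<b$. Applying the first rule of (8) $b$ times gives $s^bg_iU\le A'$. This element also lies below $L_s$, so the second rule of (8) proves (15).

Start from $s^kS_0=S\le A$, and apply (15) once for each digit of $k$. This gives $w(k)S_0\le A$. Start instead from $s^kS_0\le B$, and apply the third rule of (9) $k$ times, using (14). This gives $S_0\le B$. We also have $S_0\le L_t$.

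If $w(k)=1$, the last rule of (9) now gives $S_0\le O$. This is impossible, since $\mu(S_0)=\epsilon/4>0$. Hence $k\in\mathcal W$.

### C. A finite approximation for $k\in\mathcal W$

The group $G$ is infinite and solvable, and therefore amenable. So there is a sequence of finite sets $\Pi\subset G$ with $|\Pi|\to\infty$ and $|g\Pi\setminus\Pi|=o(|\Pi|)$ for each $g\in G$.

For each $g$, choose a permutation $\hat g$ of $\Pi$ that agrees with left multiplication by $g$ whenever the product stays in $\Pi$. For fixed $f$ and $g$, the permutations $\hat f\hat g$ and $\widehat{fg}$ agree at all but $o(|\Pi|)$ points.

The permutation $\pi=\hat g_{k_l}\cdots\hat g_{k_0}$ agrees with multiplication by $w(k)\ne1$ at all but $o(|\Pi|)$ points. It therefore has $o(|\Pi|)$ fixed points. From each cycle of length at least two, one can select at least a third of the points with no two consecutive. So for large $|\Pi|$ there is $\Pi_0\subset\Pi$ with
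$$
|\Pi_0|=\lfloor|\Pi|/4\rfloor,\qquad \pi\Pi_0\cap\Pi_0=\emptyset. \tag{16}
$$

Let $J=2(k+\nu+1)$ and $\Sigma=\mathbb Z_J^2\times\Pi$. Let $\mathbb Z^2$ act by translation on the first factor, and let $g\in G$ act by $\hat g$ on the second. Each *cell* $\{(a,b)\}\times\Pi$ has relative size $J^{-2}=\epsilon$.

Let $T$ be the union of the cells with $a,b\ge0$ and $a+b\le k$. Let $L_s$, $L_t$, $L_u$ be its parts with $b=0$, $a=0$, $a+b=k$, respectively. Put
$$
L'_\theta=L_\theta\cap\theta^{-1}L_\theta,\qquad D=\{(k,0)\}\times\Pi,\qquad O=\emptyset,
$$
$$
S=\{(k,0)\}\times\Pi_0,\qquad B=\{(a,0):0\le a\le k\}\times\Pi_0 .
$$
The value of $J$ is large enough that no translate used in the rules meets $T$ by wrapping around. So (5), (6), and the first and third rules of (9) hold.

For $0\le j\le l+1$, put $n_j=\lfloor k/\nu^j\rfloor$. For $0\le j\le l$, put $\Pi_{j+1}=\hat g_{k_j}\Pi_j$. Then $n_0>n_1>\dots>n_{l+1}=0$ and $\Pi_{l+1}=\pi\Pi_0$. With $a,b$ ranging over nonnegative integers, define
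$$
A=\bigcup_{j=0}^{l+1}\{(a,b):a+\nu b=n_j\}\times\Pi_j,\qquad 
A'=\bigcup_{j=1}^{l+1}\{(a,b):a+b=n_j\}\times\Pi_j .
$$
Both sets lie in $T$, and $S\subseteq D\cap A\cap B$. The remaining rules are verified as follows.

* The first rules of (7) and (8) move within the $j$th parts of $A$ and $A'$, respectively.
* For $j\le l$, the second rule of (7) applies to the $j$th part of $A$ only at the cell $(k_j,n_{j+1})$. It maps this part of the cell into the $(j+1)$st part of $A'$.
* For $j=l+1$, that rule applies the identity at the origin, where $A$ and $A'$ agree.
* The second rule of (8) maps the end of the $j$th part of $A'$ into the $j$th part of $A$.
* The set $A\cap B\cap L_t$ equals $\{(0,0)\}\times(\pi\Pi_0\cap\Pi_0)$, which is empty by (16).

Finally, enlarge $A$ and $A'$ to size $|T|$ by adding points from the cells with $k+\nu+1\le a,b<J$. There are enough such points. These cells are disjoint from $s^\nu T$, $tT$, $L_s$ and all $s^iL_t$ with $0\le i<\nu$, so every rule still holds. As $|\Pi|\to\infty$, all relative sizes tend to the prescribed measures. This is the required finite approximation. ∎
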